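# Efficient Barter Exchange with Strangers: When Top Trading Cycles Gives Bayesian Incentives to Invite

Claude

*Autonomous unpublished manuscript*

## Abstract

In barter exchange on a social network, the participants decide which of their neighbors join. No Pareto optimal and individually rational mechanism makes truthful reporting and full invitation a dominant strategy, so existing mechanisms restrict trade between strangers. We ask when the restrictions can be dropped if agents know only the distribution of the others' preferences. Suppose that preferences follow a logit model with arbitrary common qualities and arbitrary reservation values. We prove that under the unrestricted Top Trading Cycle algorithm, on every network, truthful reporting with full invitation stochastically dominates every deviation, including leaving with one's descendants. For independent, identically distributed rankings with positive choice probabilities, this holds if and only if Luce's choice axiom holds. For independent mixed logit preferences with bounded weights, we give two asymptotic characterizations. Gains from withholding invitations vanish under all such beliefs exactly when the share of the market that one agent can hide, without being left alone, vanishes. They vanish on all networks, for deviations that leave a large market, exactly when relative prices stop depending on who participates.

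## 1 Introduction

A swap platform is only as useful as the range of goods on it, and a platform with no advertising budget grows only if its users bring their friends. A user may hesitate to do so. Suppose that $a$ would swap with $b$, and that $b$ knows a third person $c$. If $b$ invites $c$, then $a$ and $c$ may swap with each other and leave $b$ out.

Zheng et al. (2020) formalized this problem. They showed that under the Top Trading Cycle (TTC) algorithm an agent may gain by withholding invitations, or by leaving to trade among her descendants. Their remedy lets each agent see only the goods of her neighbors and descendants. They asked whether invitation incentives can survive when all goods are visible, and expected Pareto optimality to be the price.

However, $b$ can be sure of losing only if she knows how $a$ and $c$ rank the goods. Otherwise she must also consider that $c$ may complete a cycle in her favor. We therefore keep Pareto optimality, individual rationality and dominant-strategy truthfulness for rankings, and require invitation incentives in the Bayesian sense. This is weaker than the dominant-strategy requirement of Zheng et al., which is incompatible with the other three properties. By a theorem of Ma (1994), the only candidate is TTC itself. We prove the following.

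- **Logit beliefs.** With arbitrary common qualities and reservation values, TTC gives exact Bayesian incentives to invite and to stay, on every network of every size (Theorem 3). The incentive to invite is strict whenever the agent would otherwise exclude a good that she prefers to her own.
- **Identically distributed rankings.** With independent rankings and positive choice probabilities, the four properties are compatible on all networks if and only if Luce's choice axiom holds (Theorem 1 and Corollary 1).
- **Bounded mixed logit beliefs.** These allow agents to have different tastes and goods to be similar. We characterize the networks on which the gains vanish for all such beliefs (Theorem 4), and the beliefs for which they vanish in all large markets (Theorem 5). With finitely many kinds of goods and tastes, the latter condition says that endowments look like past choices of their owners (Corollary 2).

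The exact result rests on a new description of the law of an agent's menu under TTC (Theorem 2). The actual menu can shrink when agents join. We construct a random set with the same law that can only grow.

Mechanism design with invitations began with auctions (Li et al. 2017). For the housing market of Shapley and Scarf (1974), the dominant-strategy impossibility was proved by Kawasaki et al. (2021), who also obtained positive results by restricting the preferences or the network. Yang et al. (2022) proved it for undirected networks. They, Zhang and Tang (2023), and Song, Yang and Zhao (2025) proposed mechanisms that admit more trading cycles but give up Pareto optimality. Our stochastic dominance criterion is the ordinal Bayesian one studied by Majumdar and Sen (2004).

TTC with uniformly random preferences was analyzed by Frieze and Pittel (1995), Knuth (1996), and Che and Tercieux (2026). The use of random forests comes from this line of work. The closest result to ours is due to Kumar, Manocha and Ortega (2022): with uniform preferences, merging markets improves every agent's ex ante expected rank. We obtain stochastic dominance for every realized ranking of the agent, allow unequal qualities and reservation values, and prove converses. We use the menu description of TTC given by Gonczarowski, Heffetz and Thomas (2023). Our prices are a finite analogue of the trade balance equations of Leshno and Lo (2021). To our knowledge, Bayesian invitation incentives in housing markets have not been characterized before.

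## 2 The Model

Let $\Omega$ be a finite or countable set of potential agents. Each agent $x$ owns one good, also written $x$. A *network* is a finite connected undirected graph $G$ on $N\cup\{o\}$, where $N\subseteq\Omega$ and $o$ is the organizer. The set $D_i$ of *descendants* of $i$ consists of $i$ and the agents whose every path to $o$ passes through $i$.

The organizer invites all his neighbors, and each agent invites a subset of hers. The *market* is the set of agents reached by a chain of invitations. Each agent in the market reports a strict ranking of all goods in the market. A *mechanism* maps the invitations and reports to a matching of these goods to these agents.

**Definition 1** (*Classical Properties*). Fix the invitations. A mechanism is *Pareto optimal* if no other matching of the market ever makes someone better off and nobody worse off. It is *individually rational* if nobody ever receives a good worse than her own. It is *strategy-proof* if reporting one's true ranking is a dominant strategy. We require these properties for every choice of invitations.

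A *belief* assigns to each agent a distribution over strict rankings of $\Omega$, and the rankings are independent across agents. An agent knows the network, the belief and her own ranking. The mechanism does not use the belief.

**Definition 2** (*Gain*). Fix an agent and her ranking, and let all others report truthfully and invite all their neighbors. The *gain* of a deviation is the largest increase, over $t\ge0$, in her probability of receiving one of her $t$ favorite goods in $N$. The increase is relative to truthful reporting with full invitation.

The gain is zero exactly when the truthful lottery stochastically dominates the other one. In general it bounds the increase in expected utility for every utility function with values in $[0,1]$ that agrees with her ranking.

**Definition 3** (*Bayesian Incentive Compatibility*). A mechanism is *Bayesian incentive compatible* (BIC) on $G$ if, for every agent and every ranking, no combination of misreporting and withholding invitations has positive gain.

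**Definition 4** (*Bayesian Secession-Proofness*). A mechanism is *Bayesian secession-proof* on $G$ if no agent $i$, with any ranking, has positive gain from having the mechanism run on $D_i$ alone.

Definition 4 is the Bayesian form of the extended individual rationality of Zheng et al. (2020).

For a finite set $R\subseteq\Omega$ and $x,y\in R$, let $K_R(x,y)$ be the probability that $y$ is the favorite good of $x$ in $R$. Thus $K_R$ is a stochastic matrix. We write $H[X]$ for the principal submatrix of a matrix $H$ on $X$, with empty determinant $1$. For a vector $v$, we write $v(X)=\sum_{y\in X}v_y$.

## 3 TTC in Social Networks

We need a version of TTC in which some agents, called roots, do not point.

> **TTC with roots $B\subseteq N$**
>
> 1. Set $R=N$.
> 2. Let each agent in $R\setminus B$ point to her favorite good in $R$. If there is a cycle, possibly a loop, let its agents trade, remove them from $R$, and repeat.
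> 3. Output the remaining set, denoted $\mathrm{cl}_N(B)$.

Cycles present at the same time are disjoint, and a cycle persists until it is removed. So the order of removal does not matter. Ordinary TTC is the case $B=\emptyset$.

The *menu* of $i$ is $M_i(N)=\mathrm{cl}_N(\{i\})$. It does not depend on her report. Every agent in it has a path of pointers to $i$, so any good in it to which she points closes a cycle. Hence TTC gives her the good in $M_i(N)$ that she reports highest.

Ma (1994) proved that TTC is the only Pareto optimal, individually rational and strategy-proof rule for a fixed housing market with strict rankings. Applying this to each choice of invitations, **every mechanism satisfying Definition 1 runs TTC on the market**.

For $i\in S\subseteq N$, define
$$h_i(N,U)=\Pr[M_i(N)\cap U\neq\emptyset],\qquad \Gamma_i(S,N)=\max_{U\subseteq S}\big(h_i(S,U)-h_i(N,U)\big).$$

**Lemma 1.** Under TTC, a deviation of $i$ that changes the market from $N$ to $S$ has gain at most $\Gamma_i(S,N)$. For all $i\in S\subseteq N$, this bound is attained by withholding an invitation on some line network, and by secession on another.

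*Proof.* Let $U$ consist of her $t$ favorite goods. Without deviating, she receives one of them with probability $h_i(N,U)\ge h_i(N,U\cap S)$. After deviating, the probability is at most $h_i(S,U\cap S)$.

For tightness, let her rank a maximizing set $U$ first. For invitations, use a line that lists $o$, then $S\setminus\{i\}$, then $i$, then $N\setminus S$. For secession, list $o$, then $N\setminus S$, then $i$, then $S\setminus\{i\}$. ∎

So TTC is BIC on all networks if and only if it is Bayesian secession-proof on all networks, and both mean that $\Gamma$ is identically zero.

Next we show that first-choice probabilities determine the law of every menu. Put
$$q_N(R)=\Pr[\mathrm{cl}_N(R)=R],\qquad F(R,B)=\det\big((I-K_R)[R\setminus B]\big).$$

**Lemma 2.** For $\emptyset\ne B\subseteq R\subseteq N$,
$$\Pr[\mathrm{cl}_N(B)=R]=q_N(R)\,F(R,B).\tag{1}$$
Moreover, $q_N$ is the unique solution $q$ of
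$$\sum_{R:\,B\subseteq R\subseteq N}q(R)\,F(R,B)=1\qquad\text{for all }\emptyset\neq B\subseteq N.\tag{2}$$

*Proof.* Say that $R$ is *rooted in* $B$ if no cycle forms when the agents in $R\setminus B$ point to their favorites in $R$. By the directed matrix-tree theorem (Chaiken 1982), this event has probability $F(R,B)$.

If $\mathrm{cl}_N(B)=R$, then $R$ is rooted in $B$. The removed cycles avoid $R$ and cover $N\setminus R$, so also $\mathrm{cl}_N(R)=R$. Conversely, suppose that both conditions hold. The removals made with roots $R$ are legal with roots $B$. They leave $R$, and no further removal is possible.

The event $\mathrm{cl}_N(R)=R$ depends only on the rankings of $N\setminus R$. Being rooted depends only on those of $R\setminus B$. Independence gives (1), and summing gives (2). Since $F(B,B)=1$, the equation for $B$ determines $q(B)$ from the values on larger sets. ∎

## 4 Impossibility Result

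Uncertainty alone does not make invitations safe. Suppose that the goods $i$ and $k$ are close substitutes. Every agent ranks them next to each other in random order, and ranks $j$ first or last with equal probability. Then $j$ is in the menu of $i$ with probability $1/2$ in the market $\{i,j\}$, and with probability $3/8$ once $k$ is invited.

Some failure of this kind occurs whenever the choice axiom of Luce (1959) fails.

**Theorem 1.** Suppose that all rankings have the same distribution. Let $p_R(y)$ be the probability that $y$ is the favorite in $R$, and assume that it is always positive. If a Pareto optimal, individually rational and strategy-proof mechanism is BIC on all line networks, or Bayesian secession-proof on all line networks, then there are weights $v_y>0$ such that
$$p_R(y)=v_y/v(R)\qquad\text{for all finite }R\text{ and }y\in R.\tag{3}$$

The idea is that the chances of two agents to obtain each other's goods always add up to one. If neither may fall, neither can change.

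*Proof.* The mechanism is TTC, and $\Gamma=0$ by Lemma 1. Every row of $K_R$ equals $p_R$, so $F(R,B)=1-p_R(R\setminus B)=p_R(B)$.

Fix distinct $i,j\in N$, and let all sums range over the sets $R$ with $\{i,j\}\subseteq R\subseteq N$. By (1), and by (2) with $B=\{i,j\}$,
$$h_i(N,\{j\})=\sum q_N(R)p_R(i),\qquad \sum q_N(R)\big(p_R(i)+p_R(j)\big)=1.$$
Hence $h_i(N,\{j\})+h_j(N,\{i\})=1$ for every $N$. Each term is at least its value in the market $\{i,j\}$, so each equals that value. With $\alpha=p_{\{i,j\}}(i)$, we obtain
$$\sum q_N(R)\big((1-\alpha)p_R(i)-\alpha p_R(j)\big)=0.$$
Since $q_N(N)=1$, induction on $|N|$ gives $p_N(i)/p_N(j)=\alpha/(1-\alpha)$. So this ratio does not depend on $N$.

Fix a good $z$ and set $v_y=p_{\{y,z\}}(y)/p_{\{y,z\}}(z)$. Evaluating the ratios in $R\cup\{z\}$ gives $p_R(i)/p_R(j)=v_i/v_j$, which is (3). ∎

## 5 TTC under Logit Beliefs

We now prove the converse, for a larger class in which agents may be attached to their own goods.

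**Definition 5** (*Logit Belief*). Each good $y$ has a quality $v_y>0$. Let
$$u_x(y)=\log v_y+\epsilon_{xy},$$
where the shocks $\epsilon_{xy}$ are independent standard Gumbel variables. Each agent $x$ has a reservation value $\rho_x\in[-\infty,\infty)$ with an arbitrary distribution, independent of the shocks and of the other reservation values. She values a good $y\ne x$ at $u_x(y)$, and her own good at $\max\{u_x(x),\rho_x\}$.

With $\rho_x=-\infty$ this is the Plackett–Luce model, which includes uniformly random rankings. Large reservation values give sparse markets in which few goods are acceptable. A bonus $b\geq0$ for keeping one's own good, such as a saved shipping cost, is the case where $e^{-\rho_x}$ is exponential with rate $(e^b-1)v_x$.

We use one standard fact twice. Among independent exponential variables with rates $(v_y)_{y\in R}$, the minimum is attained at $y$ with probability $v_y/v(R)$, independently of the value of the minimum.

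### 5.1 A Starter

Suppose first that there are no reservation values. Give each good $y$ an independent clock that rings at an exponential time $E_y$ with rate $v_y$. We will see that the menu of $i$ has the law of
$$\{y\in N:E_y\ge E_i\}.$$
Thus $i$ can obtain $j$ with probability $v_i/(v_i+v_j)$ in every market that contains both. Newcomers break some of her cycles and create others, and the two effects cancel exactly. What remains is her chance to obtain the newcomers' own goods.

With reservation values, some agents drop out because nothing they want is left, and this can make others drop out. The next process accounts for this.

### 5.2 The Clock Process

Let $W_x=\{y:u_x(y)>\rho_x\}$ be the *wish list* of $x$, which may contain $x$ itself. Take the clocks to be independent of the wish lists.

> **The clock process for agent $i$ in market $N$**
>
> 1. Delete every $y\in N$ with $E_y<E_i$.
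> 2. While some remaining $x\neq i$ has no remaining good in $W_x$, delete $x$.
> 3. Output the remaining set $C_i(N)$.

**Theorem 2.** Under a logit belief, $M_i(N)$ and $C_i(N)$ have the same distribution.

We extend the clock process to arbitrary sets of roots and show that it satisfies the same triangular system as TTC.

*Proof.* Let $a_x(R)=\Pr[W_x\cap R\neq\emptyset]$ for $x\in R$. If $W_x\cap R$ is empty, the favorite of $x$ in $R$ is her own good. Otherwise it is the maximizer of $u_x$ on $R$. The variables $e^{-u_x(y)}$ are independent exponentials with rates $v_y$, so the maximizer is independent of the event $W_x\cap R\ne\emptyset$. Therefore
$$I-K_R=\mathrm{diag}\big(a_x(R)\big)\Big(I-\frac{\mathbf 1v^{\top}}{v(R)}\Big),$$
and so
$$F(R,B)=\frac{v(B)}{v(R)}\prod_{x\in R\setminus B}a_x(R).\tag{4}$$

Write $m(R)=\min_{y\in R}E_y$. For nonempty $B$, call a set $R\supseteq B$ *$B$-good* if $m(R)=m(B)$ and $W_x\cap R\ne\emptyset$ for all $x\in R\setminus B$. The set $B$ is $B$-good, and a union of $B$-good sets is $B$-good. So $N$ has a largest $B$-good subset, which we call $\mathrm{cl}^*_N(B)$. The clock process never deletes a member of an $\{i\}$-good subset of $N$, and its output is $\{i\}$-good. Thus $C_i(N)=\mathrm{cl}^*_N(\{i\})$.

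If $R$ is $B$-good, then a superset of $R$ is $B$-good if and only if it is $R$-good. Hence $\mathrm{cl}^*_N(B)=R$ holds exactly when both of the following events occur.

1. The set $R$ is $B$-good. This depends only on which clock in $R$ rings first and on the wish lists of $R\setminus B$. By (4), it has probability $F(R,B)$.
2. $\mathrm{cl}^*_N(R)=R$. This depends only on the value $m(R)$ and on the clocks and wish lists of $N\setminus R$. Call its probability $q^*_N(R)$.

The location of the minimum in $R$ is independent of its value, so the two events are independent. Thus
$$\Pr[\mathrm{cl}^*_N(B)=R]=q^*_N(R)\,F(R,B).$$
Summing over $R$ shows that $q_N^*$ solves (2). By Lemma 2, $q_N^*=q_N$. Now take $B=\{i\}$ and compare with (1). ∎

**Theorem 3.** Under every logit belief, TTC is BIC and Bayesian secession-proof on every network. A deviation that excludes a good which the agent prefers to her own is strictly stochastically dominated.

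*Proof.* Let $i\in S\subseteq N$, and use the same clocks and wish lists in both markets. Every $\{i\}$-good subset of $S$ is an $\{i\}$-good subset of $N$, so $C_i(S)\subseteq C_i(N)$. By Theorem 2, $\Gamma_i(S,N)=0$, and Lemma 1 applies.

Suppose that $i$ prefers $y\in N\setminus S$ to her own good. With positive probability, $E_i<E_y$, all other clocks ring before $E_i$, and $i\in W_y$. Then $C_i(S)=\{i\}$ and $C_i(N)=\{i,y\}$. So the deviation strictly lowers her probability of receiving a good at least as good as $y$. ∎

**Corollary 1.** For identically distributed rankings with positive choice probabilities, a Pareto optimal, individually rational and strategy-proof mechanism that is BIC on all networks exists if and only if (3) holds.

*Proof.* Necessity is Theorem 1. If (3) holds, the matrices $K_R$ are those of a logit belief. By Lemma 2 the menus have the same laws, so Theorem 3 applies. ∎

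Theorem 3 holds for every fixed vector of qualities and reservation values. By conditioning, it also holds when these are random and correlated, as long as they are independent of the shocks. The proof also applies whatever invitations the others send, provided that these do not depend on the shocks.

The theorem allows attachment to one's own good, but not aversion to it. If everyone ranks her own good last and the others uniformly, then $h_i(N,\{j\})$ falls from $1$ to $3/4$ when a third agent joins.

## 6 Properties of TTC in Large Markets

We now allow agents to have different tastes and goods to be similar, using the mixed logit model (McFadden and Train 2000).

**Definition 6** (*Bounded Belief*). Fix $L>1$. A belief is *$L$-bounded* if each agent $x$ ranks the goods by $\log w_x(y)+\epsilon_{xy}$, where $w_x\in[1,L]^\Omega$ is a random vector with an arbitrary distribution. The vectors $w_x$ are independent of each other and of the Gumbel shocks.

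For example, friends may have similar weights, or agents may favor nearby goods.

### 6.1 Running TTC as a Walk

We reveal preferences only when they are needed, as in Knuth (1996) and in the cycle popping of Wilson (1996). Fix disjoint nonempty sets $B,U\subseteq N$.

> **The walk from $U$ to $B$**
>
> Start with $R=N$ and an empty stack, and repeat the following.
>
> 1. If the stack is empty, push the first remaining member of $U$ in a fixed order.
> 2. The top agent *draws* her favorite good $y$ in $R$. If $y\in B$, stop.
> 3. If $y$ is on the stack, remove $y$ and all agents above it from the stack and from $R$. Otherwise push $y$.
> 4. If every member of $U$ has been drawn, stop.

Every removed good has been drawn, and every drawn good outside $B$ is either removed or on the stack. So, until the walk stops, $R$ is the union of the undrawn goods and the stack. Each draw is the first draw of a good or removes a good, so there are at most $2|N|$ draws.

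Condition on the weights. Given the past, the top agent $x$ draws $y\in R$ with probability $w_x(y)/w_x(R)$. Indeed, her earlier draws were favorites in larger sets and have been removed. After conditioning on a favorite, the logit ranking of the other goods in that set is still logit.

**Lemma 3.** We have $\mathrm{cl}_N(B)\cap U=\emptyset$ if and only if all of $U$ is drawn before any member of $B$. Under an $L$-bounded belief,
$$\Pr[\mathrm{cl}_N(B)\cap U=\emptyset]\le\prod_{k=1}^{|U|}\frac{Lk}{Lk+|B|}.\tag{5}$$

*Proof.* The walk removes only cycles that avoid $B$. If it draws a member of $B$, then the bottom agent, who belongs to $U$, has a path of pointers to $B$ and can never be removed.

The bottom agent is undrawn when she is pushed, and drawing her empties the stack. So once all of $U$ has been drawn, the stack is empty and all of $U$ has been removed.

When $k$ members of $U$ are undrawn, their total weight is at most $Lk$ for any agent, while that of $B$ is at least $|B|$. This gives (5). ∎

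Let $\varphi(u)=\prod_{k=1}^u Lk/(Lk+1)$. Note that $\varphi(u)\to0$ as $u\to\infty$.

### 6.2 Networks That Work for All Bounded Beliefs

Let $\delta(G)$ be the largest fraction of $N$ that one agent can exclude by withholding invitations, while at least one other agent stays in the market. Let $\mathrm{gain}_L(G)$ be the supremum, over $L$-bounded beliefs, of the gains from misreporting and withholding invitations under TTC.

**Theorem 4.** Fix $L>1$. For every sequence of networks $G_1,G_2,\dots$ with at least two agents each, $\mathrm{gain}_L(G_t)\to0$ if and only if $\delta(G_t)\to0$.

We first bound the gain from below by letting the hidden agents favor the good that the inviter wants.

*Proof of necessity.* Take $i\in S\subsetneq N$ attaining $\delta(G)>0$, and $j\in S\setminus\{i\}$. Let all weights be $1$, except that $w_x(j)=L$ for $x\in N\setminus S$. Then $h_i(S,\{j\})=1/2$.

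Run the walk from $\{j\}$ to $\{i\}$ in $N$. Let $\beta$ be the probability that an agent in $N\setminus S$ makes the last draw. By Lemma 3,
$$h_i(N,\{j\})=\frac{1-\beta}{2}+\frac{\beta}{L+1}.$$
An agent in $N\setminus S$ can be viewed as drawing $j$ outright with some probability, and otherwise drawing uniformly. So $\beta$ is at least its value for the walk with uniform draws. By symmetry, that value is at least $\delta(G)Y$, where $Y$ is the probability that an agent other than $j$ ends the uniform walk.

Whenever $j$ is on top with $|R|\ge3$, she ends the uniform walk with probability $2/|R|$. With probability $(1-2/|R|)\cdot2/|R|$, which is at least a third of this, the agent she draws ends it at the next step. The walk reaches $|R|=2$ with probability at most $1/3$, since a fixed third good must be drawn before $i$ and $j$. Hence $1-Y\le3Y+1/3$, so $Y\ge1/6$. Therefore
$$\mathrm{gain}_L(G)\ge\frac{L-1}{12(L+1)}\,\delta(G).\qquad∎$$

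Next we show that hiding a small share of the market rarely changes the result of the walk.

*Proof of sufficiency.* A deviation that leaves only $i$ has zero gain. So it suffices to find, for each $\varepsilon\in(0,1)$, a $\delta>0$ depending only on $L$ and $\varepsilon$ such that $\Gamma_i(S,N)\le\varepsilon$ whenever $0<|N\setminus S|\le\delta n$. Here $n=|N|$, so $n\ge1/\delta$.

Choose $u$ with $\varphi(u)\le\varepsilon$ and $\gamma>0$ with $2(4\gamma)^{1/L}\le\varepsilon/2$, and let $\delta\le\gamma$. Below, $C$ denotes constants depending only on $L$ and $\gamma$. By (5), we need only consider nonempty sets $U\subseteq S\setminus\{i\}$ with $|U|<u$.

Condition on the weights and run the walks from $U$ to $\{i\}$ in $N$ and in $S$. At each step, couple the two draws so that they agree with the largest possible probability. After $t$ draws, let $R_t,R_t'$ be the remaining sets and $s_t,s_t'$ the stack heights. Heights are measured after refilling an empty stack, and are $0$ once the walk has stopped. Let $\tau\le2n$ be the first time at which a walk stops or a remaining set has size below $\gamma n$.

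*Step 1: the remaining sets stay large.* When $k$ goods are undrawn, the next newly drawn good is $i$ with probability at least $1/(Lk)$. Both markets have size at least $n/2$, and $\gamma n\ge1$. So each walk reaches size below $\gamma n$ without stopping with probability at most
$$\prod_{\gamma n\le k\le n/2}\Big(1-\frac1{Lk}\Big)\le(4\gamma)^{1/L}.$$

*Step 2: the stacks are short.* The $k$th agent from the top is drawn with probability at least $1/(Ln)$, and this removes $k$ agents. At most one agent is pushed per draw. By Jensen's inequality,
$$\mathbb E s_{t+1}\le \mathbb E s_t+1-(\mathbb E s_t)^2/(2Ln).$$
By induction, $\mathbb E s_t\le\sqrt{2Ln}+1$. The same holds for $s'_t$.

*Step 3: the walks stay close.* Let $b_t$ be the number of disagreements in the first $t$ draws, and put
$$Z_t=\delta+(2b_t+s_t+s_t')/n.$$
For $t<\tau$, the description of the remaining sets in Section 6.1 gives $|R_t\triangle R'_t|\le nZ_t$. Let $z_t=\mathbb E[Z_t\mathbf 1_{t<\tau}]$. Let $p_t$ be the probability that $t<\tau$ and the top agents differ. Let $d_t$ be the probability that $t<\tau$ and the next draws differ.

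Suppose that $t<\tau$. If the top agents agree, the draws differ with probability at most $LZ_t/\gamma$. In any case they agree with probability at least $|R_t\cap R'_t|/(Ln)\ge(\gamma-Z_t)/L$. If they agree and the walks continue, the new top agents agree unless the drawn good is on one of the stacks. The latter has probability at most $LZ_t/\gamma$. Thus
$$d_t\le(1-\gamma/L)p_t+Cz_t,\qquad p_{t+1}\le d_t+Cz_t,\qquad p_0=0.$$
Summing gives $\sum_{r<t}d_r\le C\sum_{r<t}z_r$. With Step 2 and $n\ge1/\delta$, we obtain
$$z_t\le C\sqrt\delta+\frac Cn\sum_{r<t}z_r.$$
By induction, $z_t\le C\sqrt\delta\,(1+C/n)^t$. So for $t\le2n$ we have $z_t\le C\sqrt\delta$, and hence $p_t\le C\sqrt\delta$.

*Step 4: the results agree.* Let $t<\tau$, and let $y\in U\cup\{i\}$ be undrawn in both walks. The probability that exactly one walk now draws $y$ is the absolute difference of its two drawing probabilities. This is at most $CZ_t/n$ if the top agents agree, and at most $C/n$ otherwise. Summing over $t$ and $y$, such a step occurs with probability at most $Cu\sqrt\delta$.

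Outside this event and the events of Step 1, both walks stop at time $\tau$ for the same reason. By Lemma 3,
$$|h_i(S,U)-h_i(N,U)|\le\varepsilon/2+Cu\sqrt\delta,$$
which is at most $\varepsilon$ for small $\delta$. ∎

### 6.3 Bounded Beliefs That Work on All Networks

It remains to consider agents who can hide a large share of the market. Let $\Omega$ be infinite, and fix an $L$-bounded belief.

**Definition 7** (*Asymptotic Incentive Compatibility*). TTC is *asymptotically BIC* if for every $\varepsilon>0$ there is an $m$ such that, on every network, no deviation that leaves at least $m$ agents in the market has gain above $\varepsilon$.

By withholding invitations, an agent can exclude only agents farther from $o$ than herself. So the definition implies that on every network, fewer than $m$ agents can gain more than $\varepsilon$ by misreporting and withholding invitations.

Let $\pi_R$ be the stationary distribution of $K_R$. We call it the *price vector* of $R$: if each owner spends the price of her good on her favorite, then the expected spending on every good equals its price.

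**Definition 8** (*Stable Prices*). Prices are *stable* if there is $v:\Omega\to(0,\infty)$ such that
$$\sup_{|R|\ge m}\ \max_{x,y\in R}\left|\frac{\pi_R(x)}{\pi_R(y)}-\frac{v_x}{v_y}\right|\longrightarrow0\qquad(m\to\infty).$$

**Theorem 5.** Under an $L$-bounded belief on an infinite set $\Omega$, TTC is asymptotically BIC if and only if prices are stable.

We first relate menus to prices. For $i\in A\subseteq N$, put $c_i(N,A)=\Pr[A\subseteq M_i(N)]$. All entries of $K_R$, and hence of $\pi_R$, lie between $1/(L|R|)$ and $L/|R|$.

**Lemma 4.**

(a) If $R\subseteq N$ and $|N\setminus R|=\delta|N|$ with $\delta\le1/2$, then $|\pi_R(y)/\pi_N(y)-1|\le4L^4\delta$ for all $y\in R$.

(b) Fix $k$, let $i\in A\subseteq N$ with $|A|\le k$, and let $R=\mathrm{cl}_N(A)$. As $|N|\to\infty$, we have $|R|\to\infty$ in probability and
$$c_i(N,A)=\mathbb E\left[\frac{\pi_R(i)}{\pi_R(A)}\right]+o(1).$$
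Both statements are uniform in $i$, $A$ and $N$.

*Proof.* (a) For $x,y\in R$, we have $K_N(x,y)\le K_R(x,y)\le(1+2L\delta)K_N(x,y)$ and $K_N(x,N\setminus R)\le L\delta$. Extending $\pi_R$ by zero, we get $\|\pi_R-\pi_RK_N\|_1\le2L\delta$.

Every row of $K_N$ dominates $1/L$ times the uniform distribution. So $K_N$ contracts vectors with sum zero by the factor $1-1/L$ in $\ell_1$. Hence $\|\pi_R-\pi_N\|_1\le2L^2\delta$. Subtracting the two stationarity equations at $y$ gives
$$|\pi_R(y)-\pi_N(y)|\le(2L\delta+2L^2\delta)\,L/|N|.$$
Now divide by $\pi_N(y)\ge1/(L|N|)$.

(b) Let $U$ be an independent, uniformly random $u$-element subset of $N\setminus A$. By (5),
$$\Pr[|R|\le r]\Big(1-\frac{ru}{|N|-k}\Big)\le\Pr[R\cap U=\emptyset]\le\varphi(u).$$
Letting $|N|$ and then $u$ grow shows that $|R|\to\infty$ in probability.

By (1), $c_i(N,A)=\mathbb E[F(R,\{i\})/F(R,A)]$. Let $Q$ be the transition matrix of the Markov chain $K_R$ observed only at its visits to $A$. Then $I-Q$ is the Schur complement of $(I-K_R)[R\setminus A]$ in $I-K_R$. Therefore
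$$F(R,\{i\})/F(R,A)=\det\big((I-Q)[A\setminus\{i\}]\big).$$

Two copies of the chain $K_R$ can be coupled to meet with probability at least $1/L$ at each step. Each copy enters $A$ at a given step with probability at most $Lk/|R|$. So any two rows of $Q$ differ by at most $2L^2k/|R|$ in total variation.

The stationary distribution $\sigma=\pi_R|_A/\pi_R(A)$ of $Q$ is an average of its rows. Thus $Q=\mathbf 1\sigma^{\top}+O(1/|R|)$, and the determinant equals $\sigma(i)+O(1/|R|)$, with constants depending only on $L$ and $k$. Taking expectations completes the proof. ∎

*Proof of Theorem 5.* By Lemma 1, TTC is asymptotically BIC exactly when $\Gamma_i(S,N)\to0$ uniformly as $|S|\to\infty$. Below, $o(1)$ refers to this limit and is uniform over $A\subseteq S\subseteq N$ with $|A|\le k$, for fixed $k$.

Put $g_i(N,A)=1-h_i(N,A\setminus\{i\})$. By inclusion–exclusion,
$$g_i(N,A)=\sum_{i\in B\subseteq A}(-1)^{|B|-1}c_i(N,B),\qquad c_i(N,A)=\sum_{i\in B\subseteq A}(-1)^{|B|-1}g_i(N,B),\tag{6}$$
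where the sums are over $B$.

Suppose that prices are stable. By Lemma 4(b), both $c_i(S,B)$ and $c_i(N,B)$ equal $v_i/v(B)+o(1)$ for $|B|\le k$. By (6), $h_i(S,U)-h_i(N,U)=o(1)$ for $|U|<k$. For $|U|\ge k$, we have $h_i(N,U)\ge1-\varphi(k)$ by (5). So $\Gamma_i(S,N)\le\varphi(k)+o(1)$ for every $k$, and TTC is asymptotically BIC.

Conversely, suppose that TTC is asymptotically BIC. Lemma 4(b) gives $\sum_{i\in B}c_i(N,B)=1+o(1)$. Hence by (6),
$$\sum_{i\in A}g_i(N,A)=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|-1}+o(1)=1+o(1),$$
and the same holds for $S$. By assumption, $g_i(N,A)\le g_i(S,A)+o(1)$ for every $i\in A$. Since the sums agree, each of these is an equality up to $o(1)$. The second identity in (6) now gives
$$c_i(N,A)=c_i(S,A)+o(1).\tag{7}$$

Given $x,y\in S$, choose $A\subseteq S$ of size exactly $k$ that contains both, and let $R=\mathrm{cl}_N(A)$. Applying (5) to single goods gives $\mathbb E|N\setminus R|\le L|N|/k$.

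The numbers $k\pi_R(x)/\pi_R(A)$ and $k\pi_N(x)/\pi_N(A)$ lie in $[L^{-2},L^2]$. They differ by $O(|N\setminus R|/|N|)$, with a constant depending only on $L$. This follows from Lemma 4(a) when $|N\setminus R|/|N|\le1/(8L^4)$, and from boundedness otherwise. By Lemma 4(b),
$$k\,c_x(N,A)=\frac{k\,\pi_N(x)}{\pi_N(A)}+O(1/k)+o(1).$$
The same formula holds with $y$ in place of $x$, and with $S$ in place of $N$. For large $k$, taking ratios and using (7) gives
$$\frac{\pi_S(x)}{\pi_S(y)}-\frac{\pi_N(x)}{\pi_N(y)}=O(1/k)+o(1).$$
Since $k$ is arbitrary, the left side tends to zero uniformly as $|S|\to\infty$.

Finally, take finite sets $N_1\subseteq N_2\subseteq\cdots$ with union $\Omega$, and fix a good $z$. For each $x$, the sequence $\pi_{N_t}(x)/\pi_{N_t}(z)$ is Cauchy, with a limit $v_x\in[L^{-2},L^2]$. Setting $N=N_t$ above and letting $t\to\infty$ shows that prices are stable. ∎

Stability has a simple meaning when there are finitely many *kinds* of goods, each owned by infinitely many agents. Let $T$ be a finite set of *tastes*. These are pairwise nonproportional vectors $\theta$ with an entry $\theta_a\in[1,L]$ for each kind $a$. An owner of kind $a$ has taste $\theta$ with probability $\mu_a(\theta)$, and then gives weight $\theta_b$ to every good of kind $b$.

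**Corollary 2.** In this model, TTC is asymptotically BIC if and only if there is a nonzero $\lambda:T\to[0,\infty)$ such that
$$\mu_a(\theta)=\frac{\lambda(\theta)\,\theta_a}{\sum_{\theta'\in T}\lambda(\theta')\,\theta'_a}\qquad\text{for all }a\text{ and }\theta.\tag{8}$$

*Proof.* Let $R$ contain $n_a$ goods of kind $a$, and write $\mathbf n=(n_a)$. Goods of the same kind have equal prices. A positive vector $(v_a)$ is proportional to the prices exactly when, for each kind $b$ present,
$$\sum_{\theta\in T}\theta_b\,\frac{\ell_\theta(\mathbf n)}{\langle \mathbf n,\theta\rangle}=v_b,\qquad\text{where }\ \ell_\theta(\mathbf n)=\sum_a n_av_a\mu_a(\theta).\tag{9}$$
If (8) holds, take $v_a=\sum_\theta\lambda(\theta)\theta_a$. Then $\ell_\theta(\mathbf n)=\lambda(\theta)\langle \mathbf n,\theta\rangle$, so (9) always holds and prices are stable.

Conversely, suppose that prices are stable with limit $v$, which must be constant on each kind. Relative prices do not change when $\mathbf n$ is multiplied by a positive integer. So (9) holds exactly for every positive integer vector $\mathbf n$, and it is an identity of rational functions.

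Clear the denominators. The linear forms $\langle \mathbf n,\theta\rangle$ are pairwise nonproportional, so each must divide its own $\ell_\theta$. Thus $v_a\mu_a(\theta)=\lambda(\theta)\theta_a$ for some $\lambda(\theta)\ge0$. Summing over $\theta$ determines $v_a$ and gives (8). Theorem 5 completes the proof. ∎

Equation (8) is Bayes' rule. It describes a population in which each person drew a taste from a common prior, and then acquired her present good by a logit choice among the kinds. The tastes in $T$ can be arbitrary. In contrast, suppose that all owners of one kind share a taste and all owners of another kind share a different one. Then (8) fails, and gains bounded away from zero persist in arbitrarily large markets.

## 7 Conclusions and Future Work

Under logit beliefs, an exchange can grow by invitation without restricting any trade. Unrestricted TTC is Pareto optimal, individually rational and strategy-proof, and on every network it gives Bayesian incentives to invite and to stay. For identically distributed rankings with positive choice probabilities, Luce's axiom is the exact boundary. For bounded mixed logit beliefs, a deviation that leaves a large market can have a substantial gain only if it hides a substantial share of the agents and prices are not stable.

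Two questions remain. First, our results for bounded mixed logit beliefs are asymptotic, and we do not know which of these beliefs make TTC exactly BIC. Second, our negative results use dominant-strategy truthfulness for rankings. If that requirement is also made Bayesian, other efficient mechanisms may become available, and they may preserve invitation incentives even when prices are unstable.
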